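# Strong approximation for sums and empirical processes under local dependence on an arbitrary graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ random variables with a dependency graph in which every ball of radius three has at most $m$ vertices. For centered vectors of length at most one we couple the sum to a Gaussian vector with the same covariance. With high probability the error in any given direction is $O(m(\log n)^{5/2})$, whatever the dimension. For observations in $\mathbb R^d$ it follows that the unnormalized empirical process is, with high probability, uniformly within $O(m(\log n)^{d+5/2})$ of a Gaussian process with the same covariance. We need no stationarity, no representation by independent innovations, and no lower bound on the covariance. The linear dependence on $m$ is optimal. The main tool is an inequality for mixed cumulants in terms of the true covariance. We give applications to time series and random fields.

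*AMS subject classifications:* primary 60F17, 62G30, secondary 60G60, 62M10.

*Key words and phrases:* local dependence, dependency graph, cumulant inequality, empirical process, strong approximation, random field.

## 1 Introduction

Let $V$ be the vertex set of a graph with $n$ vertices. For random elements $X_i$, $i\in V$, write $X_A=(X_i)_{i\in A}$. We call this family *locally dependent of order $m$* if

$$X_A\text{ and }X_B\text{ are independent whenever }\operatorname{dist}(A,B)\ge2,\tag{1.1}$$

$$\text{every ball of radius 3 has at most }m\text{ vertices}.\tag{1.2}$$

A time series that is $\{m(n)-1\}$-dependent has order $6m(n)$. A field on a subset of $\mathbb Z^\nu$ with range of dependence $r$ has order $(6r+1)^\nu$. Any dependency graph of maximal degree $\Delta$ gives order $(\Delta+1)^3$.

Einmahl & Ruymgaart (1998) proposed to develop empirical process tools for locally dependent arrays, and to reach other processes by approximation. They proved weak convergence for time series whose variance is as large as the range of dependence permits, and in their Remark 2.2 they left tightness open when the variance is smaller. For independent data, questions of this kind are settled by the strong approximation of Komlós, Major & Tusnády (1975), which replaces the empirical process by a Gaussian one at a cost of $O(\log n)$ counts. We show that, up to further logarithms, such an approximation holds under (1.1) and (1.2) alone, however small the variance is.

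More precisely, let the $X_i$ take values in $\mathbb R^d$ and put $R(y)=\sum_i(1\{X_i\le y\}-\mathbf P\{X_i\le y\})$. We construct a centered Gaussian process $\mathcal G$ with the covariance of $R$ such that

$$\sup_y|R(y)-\mathcal G(y)|\le C_d\,m(\log n)^{d+5/2}\tag{1.3}$$

with probability at least $1-n^{-2}$.

The published error bounds that we know for empirical processes of dependent sequences are at least powers of $n$. Berkes & Philipp (1977) obtained $n^{1/2}(\log n)^{-\lambda}$. Dedecker, Merlevède & Rio (2013, 2014) obtained $n^{1/2-\varepsilon}$ and, under absolute regularity, $n^{1/3}$ up to logarithms. For independent multivariate data see Massart (1989), Rio (1994) and Cattaneo & Yu (2024). Partial sums of functions of independent innovations are treated by Berkes, Liu & Wu (2014) for sequences and by Bonnerjee & Karmakar (2026) for fields. The closest predecessor of our coupling is due to Eldan, Mikulincer & Zhai (2020). For sums of independent identically distributed vectors in the unit ball of $\mathbb R^D$ they obtain a mean square Euclidean error of order $D\log n$.

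A general graph presents three obstacles. First, blocking is too costly: in a lattice the corridors between blocks contain polynomially many sites, and in an expander they contain a fixed fraction. Second, a locally dependent family need not be a local function of independent variables (Burton, Goulet & Meester (1993)). Third, neighboring terms may cancel in some directions, so that error bounds in terms of the individual summands can exceed the fluctuations of the sum.

In Section 2 we bound mixed cumulants by the true covariance. In Section 3 we deduce that the sum, blurred by Gaussian noise, has an almost linear score function, and we integrate along the heat flow to obtain the coupling. Section 4 contains the proof of (1.3), and Section 5 gives applications, including one to the tightness question above. We do not claim that the powers of $\log n$ are optimal, and the construction is made for each $n$ separately.

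We always take $n\ge3$. The letter $C$ denotes absolute constants, and $C_d$ constants depending only on $d$. Probability spaces are enlarged when necessary, and couplings with a common marginal are joined by means of conditional distributions.

## 2 A cumulant inequality

In this section and the next, $Y_i$, $i\in V$, are random vectors in $\mathbb R^D$, locally dependent of order $m$, with

$$\mathbf EY_i=0,\qquad |Y_i|\le1.\tag{2.1}$$

Let $S=\sum_iY_i$, with covariance matrix $\Sigma$ and $k$-th cumulant tensor $\kappa_k$. For tensors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of the entries. The $L^p$-norm is $\|\cdot\|_p$. For $t\ge0$ put

$$\Sigma_t=\Sigma+tI,\qquad |u|_t^2=\langle u,\Sigma_tu\rangle,\qquad |M|_t^2=\sum_\alpha|M_\alpha|_t^2.\tag{2.2}$$

Here $u\in\mathbb R^D$, and $M_\alpha\in\mathbb R^D$ is obtained from the tensor $M$ by fixing all indices but the first. Thus $|u|_0$ is the standard deviation of $\langle u,S\rangle$.

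**Theorem 2.1.** *Assume (1.1), (1.2) and (2.1). For $k\ge1$, $u\in\mathbb R^D$ and $M\in(\mathbb R^D)^{\otimes(k+1)}$ we have*

$$|\langle\kappa_{k+2},u\otimes M\rangle|\le(k+1)!\,(81mk)^k\,|u|_0\,|M|_0.\tag{2.3}$$

The proof rests on the following lemma. Its first bound is obtained by testing against a Riesz product, the device familiar from Sidon's theorem on lacunary series.

**Lemma 2.1.** *Let $A_1,\dots,A_r\subset V$ be at mutual distance at least 4. Let $f$ be a real linear function of $S$, and $g$ a linear function of $S$ with values in a Euclidean space. Then*

$$\sum_s\mathbf E\big|\mathbf E(fg\mid Y_{A_s})-\mathbf Efg\big|\le3\|f\|_2\|g\|_2,\qquad \sum_s\|\mathbf E(g\mid Y_{A_s})\|_2^2\le\|g\|_2^2.\tag{2.4}$$

*Proof.* The $Y_{A_s}$ are independent, so the second bound is Bessel's inequality.

For the first, write $f=\sum_if_i$ with $f_i$ linear in $Y_i$. Let $\xi_s$ be centered functions of $Y_{A_s}$ with $|\xi_s|\le1$. Put $\beta_s=\mathbf Ef\xi_s$ and $\xi_T=\prod_{s\in T}\xi_s$. Call a vertex $i$ *near* $s$ if $\operatorname{dist}(i,A_s)\le1$. Each vertex is near at most one $s$.

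If neither $i$ nor $j$ is near some $s\in T$, then $\xi_s$ is independent of the other factors in $f_if_j\xi_T$, and this product has mean zero. The same reasoning applies to $f_i\xi_T$. Hence $\mathbf Ef\xi_T=0$ for $|T|\ge2$, and $\mathbf Ef^2\xi_T=0$ for $|T|\ge3$. If $i$ is near $s$ and $j$ is near $s'\ne s$, then $A_s\cup\{i\}$ and $A_{s'}\cup\{j\}$ are at distance at least 2. Consequently $\mathbf Ef^2\xi_s\xi_{s'}=2\beta_s\beta_{s'}$.

The product $\Pi=\prod_s(1+\xi_s)$ is nonnegative with mean one, and we have just shown that

$$\mathbf E\Pi f=\sum_s\beta_s,\qquad \mathbf E\Pi f^2=\mathbf Ef^2+\sum_s\mathbf Ef^2\xi_s+\sum_{s\ne s'}\beta_s\beta_{s'}.$$

Since $(\mathbf E\Pi f)^2\le\mathbf E\Pi f^2$, it follows that

$$-\sum_s\mathbf Ef^2\xi_s\le\mathbf Ef^2.\tag{2.5}$$

Put $a_s=\mathbf E(f^2\mid Y_{A_s})-\mathbf Ef^2$ and choose $\xi_s=-\frac12(\operatorname{sgn}a_s-\mathbf E\operatorname{sgn}a_s)$. Then (2.5) becomes $\sum_s\mathbf E|a_s|\le2\mathbf Ef^2$.

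For real $g$, rescale so that $\|f\|_2=\|g\|_2$ and use $4fg=(f+g)^2-(f-g)^2$. This gives the first bound in (2.4) with constant 2. For general $g$, apply that bound to $\langle g,z\rangle$ and integrate over $z$ with respect to the standard Gaussian measure. The mean of $|\langle a,z\rangle|$ is $\sqrt{2/\pi}\,|a|$, and the mean of $\|\langle g,z\rangle\|_2$ is at most $\|g\|_2$. The constant becomes $\sqrt{2\pi}<3$. $\square$

*Proof of Theorem 2.1.* Put $f=\langle u,S\rangle$ and $g=(\langle M_\alpha,S\rangle)_\alpha\in(\mathbb R^D)^{\otimes k}$, so that $\|f\|_2=|u|_0$ and $\|g\|_2=|M|_0$. By multilinearity,

$$\langle\kappa_{k+2},u\otimes M\rangle=\sum_{\mathbf j\in V^k}K_{\mathbf j},\qquad K_{\mathbf j}=\sum_\alpha\operatorname{cum}\big(f,g_\alpha,Y_{j_1}^{\alpha_1},\dots,Y_{j_k}^{\alpha_k}\big),\tag{2.6}$$

where superscripts denote coordinates.

A joint cumulant vanishes if its arguments split into two independent groups. On expanding $f$ and $g$ over $V$, we see that $K_{\mathbf j}=0$ unless $\{i,i',j_1,\dots,j_k\}$ is connected for some $i,i'$. In that case there is a tree on $\{1,\dots,k\}$ such that $\operatorname{dist}(j_l,j_{l'})\le3$ for each of its edges $\{l,l'\}$. Call $\mathbf j$ *admissible* if it has such a tree.

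There are $k^{k-1}$ rooted trees on $k$ labels, so a given vertex occurs in at most $(km)^{k-1}$ admissible tuples. Hence at most $(km)^k$ admissible tuples lie within distance 3 of a given one, itself included. Greedy coloring therefore divides the admissible tuples into at most $(km)^k$ classes, each consisting of tuples at mutual distance at least 4.

Fix $\mathbf j$, let $A=\{j_1,\dots,j_k\}$, and put

$$a=\mathbf E(fg\mid Y_A)-\mathbf Efg,\qquad b=\mathbf E(f\mid Y_A),\qquad c=\mathbf E(g\mid Y_A).$$

Expand $K_{\mathbf j}$ as a sum over the partitions $\pi$ of its $k+2$ arguments, in which products of moments carry the weights $(-1)^{|\pi|-1}(|\pi|-1)!$. The absolute weights sum to at most $(k+2)^{k+1}$, because they count the ordered partitions with the first argument in the first block. Each product of moments can be written as a single expectation by using an independent copy of $Y_A$ for each block.

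In a partition that separates $f$ from $g_\alpha$ we may replace these variables by $b$ and $c_\alpha$. Summation over $\alpha$ then pairs $c$ with a tensor product of vectors of length at most one, so the term is bounded by $\mathbf E|b|\,\mathbf E|c|$.

The other partitions sum to $\sum_\alpha\operatorname{cum}(fg_\alpha,Y_{j_1}^{\alpha_1},\dots,Y_{j_k}^{\alpha_k})$. Since $k\ge1$, we may replace $fg_\alpha$ by $a_\alpha$ in this cumulant. After that, each term of its expansion is bounded by $\mathbf E|a|$. Thus

$$|K_{\mathbf j}|\le(k+2)^{k+1}\big(\mathbf E|a|+\|b\|_2\|c\|_2\big).$$

By Lemma 2.1 and the Cauchy–Schwarz inequality, each class contributes at most $4(k+2)^{k+1}|u|_0|M|_0$ to (2.6). Finally, $4(k+2)^{k+1}/(k+1)!\le4e^{k+2}\le81^k$. $\square$

**Corollary 2.1.** *If $p\ge2$ is an even integer and $t\ge(81m)^2p^3$, then*

$$\|\langle u,S\rangle\|_p\le3\sqrt p\,|u|_t,\qquad u\in\mathbb R^D.\tag{2.7}$$

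*Proof.* Let $|u|_t=1$, so that $|u|\le t^{-1/2}$. Taking $M=u^{\otimes(k+1)}$ in (2.3), we see that the $r$-th cumulant of $\langle u,S\rangle$ is at most $(r-1)!\,p^{1-r/2}$ in absolute value, for $2\le r\le p$. Moments are polynomials in the cumulants with nonnegative coefficients. Therefore, with $z=\sqrt p/2$,

$$\mathbf E\langle u,S\rangle^p\le p!\,z^{-p}\exp\Big(\sum_{r\ge2}p^{1-r/2}z^r/r\Big)\le(2e^{1/4}\sqrt p)^p.\qquad\square$$

**Remark 2.1.** Counting connected tuples to bound cumulants goes back to Janson (1988); see also Féray, Méliot & Nikeghbali (2016). Their bounds are proportional to the number of summands and do not reflect cancellation. Inequality (2.3) is closer in form to the condition on the logarithmic Laplace transform used by Zaitsev (1998).

## 3 A coupling inequality

**Theorem 3.1.** *Assume (1.1), (1.2) and (2.1), and let $x\ge\log n$. There exists a random vector $G$ with distribution $\mathcal N(0,\Sigma)$ such that*

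$$\mathbf P\big\{|\langle v,S-G\rangle|>Cm\,x^{5/2}\big\}\le e^{-x}\quad\text{for every }v\in\mathbb R^D\text{ with }|v|\le1.\tag{3.1}$$

We need two lemmas. The first is a cumulant expansion of the type used by Barbour (1986) and, under local dependence, by Rinott & Rotar (2003). Its remainder does not reflect cancellation, but it will only be used at orders where the remainder is negligible.

**Lemma 3.1.** *For smooth $\Psi:\mathbb R^D\to\mathbb R^D$ and $r\ge1$,*

$$\Big|\mathbf E\langle S,\Psi(S)\rangle-\sum_{k=1}^{r-1}\frac1{k!}\langle\kappa_{k+1},\mathbf E\nabla^k\Psi(S)\rangle\Big|\le n(2m)^rr!\,\sup|\nabla^r\Psi|.\tag{3.2}$$

*Proof.* Comparing Taylor coefficients in

$$\mathbf ESe^{\langle z,S\rangle}=\big(\nabla\log\mathbf Ee^{\langle z,S\rangle}\big)\,\mathbf Ee^{\langle z,S\rangle}$$

shows that the left side of (3.2) vanishes for polynomials of degree less than $r$. Subtracting such a polynomial from $\Psi$ changes neither side. Choosing its coefficients from the highest degree downwards, we may therefore assume that

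$$\mathbf E\nabla^k\Psi(S)=0,\qquad0\le k<r.\tag{3.3}$$

Write $S_c=\sum_ic_iY_i$. For $0\le k\le r$ let $\mu_k$ be the supremum of $|\mathbf E\langle g,\nabla^k\Psi(S_c)\rangle|$ over all triples $(A,g,c)$ of the following kind: $A\subset V$ has at most $k+1$ elements, $g$ is a tensor valued function of $Y_A$ with $|g|\le1$, and $c\in[0,1]^V$ satisfies $c_i=1$ whenever $\operatorname{dist}(i,A)\ge2$.

Take such a triple with $k<r$, and let $S'$ be the sum of the $Y_i$ with $\operatorname{dist}(i,A)\ge2$. Since $S'$ is independent of $g$, (3.3) gives

$$\mathbf E\langle g,\nabla^k\Psi(S_c)\rangle=\mathbf E\langle g,\nabla^k\Psi(S_c)-\nabla^k\Psi(S')\rangle-\mathbf E\langle\mathbf Eg,\nabla^k\Psi(S)-\nabla^k\Psi(S')\rangle.$$

The first term on the right equals

$$\sum_{\operatorname{dist}(i,A)\le1}\int_0^1\mathbf E\big\langle g\otimes c_iY_i,\nabla^{k+1}\Psi(S'+\tau(S_c-S'))\big\rangle\,d\tau.$$

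There are at most $(k+1)m$ summands. Each integrand is bounded by $\mu_{k+1}$, as we see by using the set $A\cup\{i\}$. The second term has the same form, so $\mu_k\le2(k+1)m\mu_{k+1}$. It remains to note that $|\mathbf E\langle S,\Psi(S)\rangle|\le n\mu_0$ and $\mu_r\le\sup|\nabla^r\Psi|$. $\square$

Now fix an even integer $p\ge\log n$ and set

$$L=2p,\qquad\theta=81mL,\qquad t_0=(3e\theta)^2Lp.\tag{3.4}$$

Then $t_0=Cm^2p^4$, and (2.7) holds for $t\ge t_0$. Let $Z$ be a standard Gaussian vector independent of the $Y_i$. Write $h_t$ for the density of $W_t=S+\sqrt tZ$, and put

$$\rho_t(z)=\nabla\log h_t(z)+\Sigma_t^{-1}z.$$

This function would vanish if $S$ were Gaussian. In a fixed direction each of its two terms has $L^2$-norm at most $t^{-1/2}$ at $W_t$. The next lemma shows that their sum is only of order $mp/t$.

**Lemma 3.2.** *There is an absolute constant $C$ such that, with $K_t=Cmp/t$,*

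$$\mathbf E\big(|\langle v,\rho_t(W_t)\rangle|-eK_t\big)_+\le4K_te^{-p},\qquad t\ge t_0,\ |v|\le1.\tag{3.5}$$

*Proof.* Let $\varphi$ be measurable with $|\varphi|\le1$. Put

$$F(z)=\mathbf E\varphi(z+\sqrt tZ),\qquad p'=\frac p{p-1},\qquad\delta=\|\varphi(W_t)\|_{p'},\qquad\eta=\sqrt{Lp/t}.$$

Note that $3\theta\eta\le e^{-1}$.

For a symmetric tensor $a$ of order $j$ with $|a|=1$, Gaussian integration by parts gives $\langle a,\nabla^jF(z)\rangle=t^{-j/2}\mathbf E\varphi(z+\sqrt tZ)H_a(Z)$. Here $H_a$ is a Hermite polynomial of degree $j$ with $\|H_a(Z)\|_2=\sqrt{j!}$. By hypercontractivity, $\|H_a(Z)\|_p\le(p-1)^{j/2}\sqrt{j!}$ (Janson (1997, Chapter 5)). Hölder's inequality now yields

$$b_j:=\|\nabla^jF(S)\|_{p'}\le\sqrt{j!}\,(p/t)^{j/2}\delta,\qquad\sup|\nabla^LF|\le\eta^L.\tag{3.6}$$

The main step is to bound $a_j:=|\mathbf E\nabla^jF(S)|_t$, in which one index is weighted by the possibly very large matrix $\Sigma_t$. Fix $2\le j<L$. For $\alpha\in\{1,\dots,D\}^{j-1}$ let $u_\alpha=\mathbf E\nabla\partial_\alpha F(S)$, so that $a_j^2=\sum_\alpha|u_\alpha|_t^2$. Apply Lemma 3.1 with

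$$\Psi=\sum_\alpha u_\alpha\,\partial_\alpha F,\qquad r=L-j+1.$$

The term containing $\kappa_2$ equals $\sum_\alpha|u_\alpha|_0^2$. For $1\le k<L-j$, the term containing $\kappa_{k+2}$ is at most $\theta^ka_ja_{j+k}$ in absolute value, by Theorem 2.1 and the Cauchy–Schwarz inequality in $\alpha$. The remainder is at most $n\theta^{L-j+1}\eta^Lt^{-1/2}a_j$, because $\sum_\alpha|u_\alpha|^2\le a_j^2/t$. By Hölder's inequality, Minkowski's inequality in $L^{p/2}$, and (2.7),

$$|\mathbf E\langle S,\Psi(S)\rangle|\le\Big(\sum_\alpha\|\langle u_\alpha,S\rangle\|_p^2\Big)^{1/2}b_{j-1}\le3\sqrt p\,a_jb_{j-1}.$$

We also have $t\sum_\alpha|u_\alpha|^2\le a_j\sqrt t\,b_j$. Adding the bounds for the two parts of $a_j^2$ and dividing by $a_j$, we find

$$a_j\le3\sqrt p\,b_{j-1}+\sqrt t\,b_j+n\theta^{L-j+1}\eta^Lt^{-1/2}+\sum_{k=1}^{L-j-1}\theta^ka_{j+k}.\tag{3.7}$$

By (3.6) and $j!\le2L^{j-2}$, the first two terms sum to at most $6p\,t^{-1/2}\eta^{j-2}\delta$. Put $a^*=\max_{2\le j<L}(3\theta)^{j-2}a_j$. Multiplying (3.7) by $(3\theta)^{j-2}$ and using $n(3\theta\eta)^L\le e^{-p}$, we obtain

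$$a^*\le6p\,t^{-1/2}\delta+t^{-1/2}e^{-p}+\tfrac12a^*,\qquad\text{so that}\qquad a^*\le12p\,t^{-1/2}(\delta+e^{-p}).\tag{3.8}$$

Next let $u=\Sigma_t^{-1}v$, so that $|u|_0\le t^{-1/2}$ and $|u|\le t^{-1}$. We have $\nabla\log h_t(W_t)=-t^{-1/2}\mathbf E(Z\mid W_t)$ and $\mathbf EZ\varphi(W_t)=\sqrt t\,\mathbf E\nabla F(S)$. Therefore

$$\mathbf E\langle v,\rho_t(W_t)\rangle\varphi(W_t)=\mathbf E\langle u,S\rangle F(S)-\langle\Sigma u,\mathbf E\nabla F(S)\rangle.$$

Apply Lemma 3.1 with $\Psi=uF$ and $r=L$, and then Theorem 2.1. The absolute value of the right side is at most

$$t^{-1/2}\sum_{k=1}^{L-2}(81mk)^ka_{k+1}+t^{-1}n(\theta\eta)^L\le81m\,t^{-1/2}a^*\sum_{k\ge1}k\,3^{1-k}+t^{-1}e^{-p}.$$

Writing $\zeta=\langle v,\rho_t(W_t)\rangle$, we conclude from (3.8) that

$$|\mathbf E\zeta\varphi(W_t)|\le K_t\big(\|\varphi(W_t)\|_{p'}+e^{-p}\big).\tag{3.9}$$

Finally, choose $\varphi$ so that $\varphi(W_t)=\operatorname{sgn}(\zeta)1\{|\zeta|>eK_t\}$. Since $s^{1/p'}\le es+e^{1-p}$ for $0\le s\le1$, (3.9) implies (3.5). $\square$

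*Proof of Theorem 3.1.* Let $p$ be the smallest even integer with $p\ge x+2$, and put $T=n^4t_0$. Solve

$$\frac d{dt}\widehat W_t=-\tfrac12\nabla\log h_t(\widehat W_t),\quad t_0\le t\le T,\qquad\widehat W_{t_0}=S+\sqrt{t_0}\,Z.$$

The vector field is smooth. It is also uniformly Lipschitz in space, because $S$ is bounded and $\nabla^2\log h_t(z)=t^{-2}\mathbf{Cov}(S\mid W_t=z)-t^{-1}I$. The heat equation says that $h_t$ solves the continuity equation of this field. By uniqueness for that equation (Villani (2003, Theorem 5.34)), $\widehat W_t$ has density $h_t$.

Let $B_t=\Sigma^{1/2}\Sigma_t^{-1/2}$, a symmetric contraction, and put $U_t=B_t\widehat W_t$. As $dB_t/dt=-\frac12B_t\Sigma_t^{-1}$, we have

$$\langle v,U_T-U_{t_0}\rangle=-\tfrac12\int_{t_0}^T\langle B_tv,\rho_t(\widehat W_t)\rangle\,dt.$$

Put $Q=\int_{t_0}^TK_t\,dt\le Cmp^2$. Lemma 3.2 gives $\mathbf E(|\langle v,U_T-U_{t_0}\rangle|-eQ)_+\le4Qe^{-p}$, and hence

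$$\mathbf P\{|\langle v,U_T-U_{t_0}\rangle|>(e+4)Q\}\le e^{-p}.\tag{3.10}$$

At the initial time,

$$\langle v,U_{t_0}-S\rangle=\sqrt{t_0}\,\langle B_{t_0}v,Z\rangle-\langle(I-B_{t_0})v,S\rangle.$$

We have $|(I-B_{t_0})v|_{t_0}\le\sqrt{t_0}$, because $\sqrt{\lambda+t_0}-\sqrt\lambda\le\sqrt{t_0}$ for each eigenvalue $\lambda$ of $\Sigma$. By (2.7),

$$\|\langle v,U_{t_0}-S\rangle\|_p\le4\sqrt{pt_0}\le Cmp^{5/2}.\tag{3.11}$$

At the final time, choose $G$ so that $(U_T,G)$ has the distribution of $(B_T(S+\sqrt TZ),\Sigma^{1/2}Z)$. Since $|S|\le n$ and the eigenvalues of $\Sigma$ are at most $n^2$, we have $|B_TS|\le1$, and $\sqrt TB_T-\Sigma^{1/2}$ has operator norm at most one. Thus

$$\|\langle v,U_T-G\rangle\|_p\le1+\sqrt p.\tag{3.12}$$

Apply Markov's inequality to (3.11) and (3.12), and combine the results with (3.10). This gives $\mathbf P\{|\langle v,S-G\rangle|>Cmp^{5/2}\}\le3e^{-p}\le e^{-x}$. The construction does not depend on $v$. $\square$

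**Remark 3.1.** Bounding a transport cost by integrating the score along a Gaussian semigroup is an idea of Otto & Villani (2000). It was developed for normal approximation by Ledoux, Nourdin & Peccati (2015), Bonis (2020), and Fang & Koike (2023), who also treat local dependence. Here the noise is isotropic and $S$ is not standardized, so no inverse of $\Sigma$ appears.

**Remark 3.2.** In (3.1) the order $m$ cannot be replaced by the maximal degree. Let $J=\lceil\sqrt N\rceil$, let $\epsilon_{la},\epsilon'_{lb}$ be independent random signs, and let $e_0,e_l,e'_l$ be orthonormal. Put

$$\sqrt3\,Y_{lab}=\epsilon_{la}e_l+\epsilon'_{lb}e'_l+\epsilon_{la}\epsilon'_{lb}e_0,\qquad l\le J,\quad a,b\le N.$$

This family has a dependency graph of degree $2N-2$. The coordinates $s_l,s'_l,s_0$ of $\sqrt3S$ are uncorrelated, with variances $N^3,N^3,JN^2$, and $s_0=N^{-2}\sum_ls_ls'_l$.

A bound (3.1) linear in the degree would give independent Gaussian counterparts $g_l,g'_l,g_0$ that are all within $\varepsilon=CN(\log N)^{5/2}$ of these coordinates, with probability tending to one. Then

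$$g_0-N^{-2}\sum_lg_lg'_l=O_P\big(\varepsilon(1+JN^{-1/2})\big)=O_P(\varepsilon).$$

This is impossible, since $g_0$ is independent of the other coordinates and has standard deviation at least $N^{5/4}$.

## 4 Strong approximation of the empirical process

It costs nothing to include bounded marks. Let $X_i\in\mathbb R^d$ and $w_i\in[-1,1]$ be random, with arbitrary distributions that may vary with $i$. Define

$$R(y)=\sum_{i\in V}\big(w_i1\{X_i\le y\}-\mathbf Ew_i1\{X_i\le y\}\big),\qquad y\in\mathbb R^d,\tag{4.1}$$

where inequalities are coordinatewise. The choice $w_i=1$ gives the process in (1.3).

**Theorem 4.1.** *Let the pairs $(X_i,w_i)$ be locally dependent of order $m$, and let $x\ge\log n$. There exists a centered Gaussian process $\mathcal G$ with the covariance function of $R$ such that*

$$\mathbf P\Big\{\sup_{y\in\mathbb R^d}|R(y)-\mathcal G(y)|>C_d\,m\,x^{5/2}(\log n)^d\Big\}\le e^{-x}.\tag{4.2}$$

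*Proof.* Let $H_r$ be the average over $i$ of the distribution functions of the coordinates $X_i^r$. Replace $X_i^r$ by a point chosen uniformly from $[H_r(X_i^r-),H_r(X_i^r)]$, using independent auxiliary variables. Local dependence is preserved. Almost surely, the original process is the new one evaluated at $(H_1(y_1),\dots,H_d(y_d))$. We may thus assume that $X_i\in(0,1]^d$ and

$$\sum_i\mathbf P\{a<X_i^r\le b\}=n(b-a),\qquad0\le a<b\le1,\quad r\le d.\tag{4.3}$$

Choose $N=2^q$ with $n^3\le N<2n^3$. We use the dyadic factorization familiar from discrepancy theory (see Matoušek, Nikolov & Talwar (2020)). Let $\Phi(z)$ be the vector of indicators, evaluated at $z$, of all products of $d$ half-open dyadic intervals of length at least $1/N$. Then $|\Phi(z)|^2=(q+1)^d$. If $y$ belongs to the grid $\Gamma=\{0,1/N,\dots,1\}^d$, the box $(0,y]$ is a disjoint union of at most $(q+1)^d$ such products. Hence

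$$1\{z\le y\}=\langle v_y,\Phi(z)\rangle,\qquad|v_y|^2\le(q+1)^d.$$

Apply Theorem 3.1, with $C_dx$ in place of $x$, to

$$Y_i=\frac{w_i\Phi(X_i)-\mathbf Ew_i\Phi(X_i)}{2(q+1)^{d/2}}.$$

For $y\in\Gamma$ put $\mathcal G(y)=2(q+1)^{d/2}\langle v_y,G\rangle$. These variables have the required covariance. Since $|\Gamma|\le(2n^3)^d$, a union bound shows that

$$\max_{y\in\Gamma}|R(y)-\mathcal G(y)|\le C_d\,m\,x^{5/2}(\log n)^d\tag{4.4}$$

outside an event of probability at most $e^{-x}/3$.

By (4.3) and the Cauchy–Schwarz inequality,

$$\mathbf{Var}(R(y)-R(y'))\le n^2\sum_r|y_r-y'_r|\le N\sum_r|y_r-y'_r|.$$

We can therefore extend $\mathcal G$ to a continuous Gaussian process on $[0,1]^d$ with the covariance of $R$. By Dudley's entropy bound, its expected oscillation on a cell of the grid is at most $C_d$. By Gaussian concentration, its oscillation is at most $C_d\sqrt x$ on all cells simultaneously, outside an event of probability at most $e^{-x}/3$. (For both tools see Ledoux & Talagrand (1991).)

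It remains to bound the oscillation of $R$. Call a set $\{z:a/N<z_r\le(a+1)/N\}$ a *slab*. Rounding $y$ down to $\Gamma$ changes $R(y)$ by at most $d(M+1)$, where $M$ is the largest number of observations in a slab. The graph can be properly colored with $\min(m,n)$ colors, and the observations of one color are independent. By (4.3), a given slab contains at least $k$ observations of a given color with probability at most $(n/N)^k\le e^{-2k}$. There are at most $2dn^4$ pairs of a slab and a color. Hence $M\le C_dmx$ outside an event of probability at most $e^{-x}/3$. Together with (4.4), these bounds prove (4.2). $\square$

**Remark 4.1.** The linear dependence on $m$ cannot be improved. Take $n/m$ independent uniform variables and repeat each of them $m$ times. Then $R(\frac12)$ lies on a lattice of span $m$, whereas $\mathcal G(\frac12)$ is normal with standard deviation at least $m/2$. Under any coupling they differ by at least a constant multiple of $m$ with probability at least $\frac12$. The same example applies to Theorem 3.1.

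## 5 Some applications

**A. Time series with small variance.** Let $X_{n,1},\dots,X_{n,n}$ be real and $\{m(n)-1\}$-dependent, with common distribution function $F_n$ and empirical distribution function $\hat F_n$. Put $\Delta_n=\hat F_n-F_n$. Suppose that $F_n\to F$ uniformly, with $F$ continuous. Suppose also that, for some $K$ and $\ell(n)>0$, the covariance functions of $\sqrt{n/\ell(n)}\,\Delta_n$ converge pointwise and

$$\mathbf{Var}\big(n\Delta_n(b)-n\Delta_n(a)\big)\le Kn\ell(n)\{F_n(b)-F_n(a)\},\qquad a<b.\tag{5.1}$$

The Gaussian processes with these covariances are asymptotically equicontinuous by Dudley's bound, so they converge weakly in the uniform norm. By Theorem 4.1, $\sqrt{n/\ell(n)}\,\Delta_n$ converges to the same limit provided that

$$\frac{m(n)^2(\log n)^7}{n\ell(n)}\to0.\tag{5.2}$$

Under these conditions the tightness questioned in Remark 2.2 of Einmahl & Ruymgaart (1998) holds, also when $\ell(n)/m(n)\to0$.

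**B. Finitely dependent random fields.** Let $V=\{1,\dots,N\}^\nu$ and $n=N^\nu$, and let the range of dependence be fixed. Theorem 4.1 may be applied to the vectors $(i,X_i)\in\mathbb R^{\nu+d}$. It then approximates the empirical processes of all rectangular subregions simultaneously, with error $O_P((\log n)^{\nu+d+5/2})$.

Next let $(\xi_i)$ be a centered real field with fixed range and $|\xi_i|\le1$. Taking $X_i=i$ and $w_i=\xi_i$, we obtain a Gaussian field $(\gamma_i)$ with the covariances of $(\xi_i)$ such that

$$\max_{k\in V}\Big|\sum_{i\le k}(\xi_i-\gamma_i)\Big|=O_P\big((\log n)^{\nu+5/2}\big).\tag{5.3}$$

If boundedness is replaced by $\mathbf E|\xi_i|^q\le K$ for some $q>2$, then (5.3) holds with the right side $O_P(n^{1/q}(\log n)^{\nu+3})$. To see this, put $b=(n\log n)^{1/q}$ and apply Theorem 4.1 to $w_i=b^{-1}\xi_i1\{|\xi_i|\le b\}$. With probability tending to one no term is truncated, and the total change in the means is at most $Knb^{1-q}\le Kb$. Complete the resulting Gaussian field to a Gaussian pair with the joint covariance of the truncated and the original fields. Every partial sum of the difference of this pair has variance at most $mKnb^{2-q}\le mKb^2$. The largest of these $n$ sums is therefore $O_P(b\sqrt{\log n})$, which proves the claim.

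**C. Approximating other fields.** Consider the linear field $\tilde X_i=\sum_{k\in\mathbb Z^\nu}a_k\varepsilon_{i-k}$ on the same set $V$. Assume that the $\varepsilon_k$ are independent, identically distributed and integrable, that the $a_k$ decay exponentially, and that the distribution function $F$ of $\tilde X_i$ is Hölder continuous of order $\gamma>0$. The innovations may be discrete. Then the unnormalized empirical process $\tilde R$ of this field can be coupled to a centered Gaussian process $\tilde{\mathcal G}$ with the same covariance so that

$$\sup_y|\tilde R(y)-\tilde{\mathcal G}(y)|=O_P\big((\log n)^{\nu+7/2}\big).\tag{5.4}$$

For the proof, truncate the series at $|k|\le A\log n$. This gives variables $X_i$, with distribution function $F_n$ and empirical process $R$, that are locally dependent of order $m=O((\log n)^\nu)$. Put $\eta=n^{-5/\gamma}$. For large $A$ we have $\mathbf P\{|\tilde X_i-X_i|>\eta\}\le n^{-5}$, and hence $\sup_y\mathbf P\{|X_i-y|\le2\eta\}=O(n^{-5})$.

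With probability tending to one, all differences $|\tilde X_i-X_i|$ are at most $\eta$, and no two nonadjacent sites have $|X_i-X_j|\le2\eta$. On this event $\sup|\tilde R-R|\le m+o(1)$.

Apply Theorem 4.1 to $R$, and complete $\mathcal G$ to a Gaussian pair $(\mathcal G,\tilde{\mathcal G})$ with the covariance of $(R,\tilde R)$. The process $\tilde{\mathcal G}-\mathcal G$ has variance $O(n^{-3})$ uniformly in $y$. The variance of each of its increments is at most $2n^2$ times the corresponding increment of $F+F_n$. Dudley's bound gives $\mathbf E\sup|\tilde{\mathcal G}-\mathcal G|\to0$, and (5.4) follows.
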